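Claude

*Autonomous unpublished manuscript*

Article

# Stable Tensor Principal Component Pursuit without a Dual Certificate: A Short Proof and a Corrected Error Bound

**Abstract:** Stable Tensor Principal Component Pursuit (STPCP) is a convex program that separates a low-tubal-rank tensor from sparse corruptions and bounded noise. The recovery theorem of Fang, Wei and Zhang states one error bound for each component, and its proof imports a dual certificate built by the golfing scheme. We give a short, self-contained proof of stable recovery that needs no certificate. It rests on a scalar tail bound and a comparison of random signs. Under weaker hypotheses, it gives the stated bound for the sparse component in a sharper form, together with a matching bound for the low-rank component. The bound originally stated for the low-rank component cannot be proved in general: an explicit example shows that it is false, already for matrices.

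**Keywords:** tensor principal component pursuit; stable recovery; tensor SVD; contraction principle

## 1. Introduction

Images, videos and other sensor measurements often form three-way arrays with a few dominant components. In practice every entry is slightly perturbed, and some entries are destroyed. The usual model for such an observation is

$$M=L_0+S_0+E_0\in\mathbb R^{n_1\times n_2\times n_3},\tag{1}$$

where $L_0$ has low tubal rank, $S_0$ is sparse and $\|E_0\|_F\le\delta$. Fang, Wei and Zhang [1, Theorem 1] state that a convex program recovers $L_0$ and $S_0$ with errors proportional to $\delta$. Most of the work behind that statement lies in a dual certificate, which they take from Lu et al. [2].

We show that the certificate can be avoided. Stable recovery follows in a few lines once we know that no error tensor is concentrated on the support of $S_0$. Symmetrization reduces this property to two elementary estimates for one tensor of random signs.

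One of the two inequalities in [1, Theorem 1] is false, so our result necessarily differs from theirs:

- The inequality for $S_0$ is proved at full strength and improved (Theorem 1). Exact recovery of both components for $\delta=0$ is included.
- The inequality for $L_0$ is disproved (Theorem 2). Theorem 1 supplies a replacement, which implies the original in an explicit range of parameters.

Section 2 collects notation and earlier work. Section 3 states the results, and Section 4 concludes. Appendix A.1 contains the whole recovery proof. Appendix A.2 contains the counterexample and is independent of it.

## 2. Preliminaries and Related Works

**Notations.** We put
$$m=\min\{n_1,n_2\},\qquad n=\max\{n_1,n_2\},\qquad N=nn_3,$$
so that $n_1n_2n_3=mN\le N^2$. Logarithms are natural, and $N\ge3$ throughout. The inner product $\langle\cdot,\cdot\rangle$, the norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and the absolute value $|A|$ are entrywise. The standard basis tensors are $e_{ijk}$. The operator $\mathcal P_\Omega$ sets all entries outside $\Omega$ to zero. For matrices, $\|\cdot\|_*$ and $\|\cdot\|_{\rm sp}$ are the nuclear and spectral norms.

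### 2.1. Tensor Singular Value Decomposition

We recall the framework of [2,3]. Apply the unnormalized discrete Fourier transform to $A$ along its third mode, and call the resulting frontal slices $\tilde A^{(1)},\dots,\tilde A^{(n_3)}$ the *Fourier slices* of $A$. Parseval's identity gives $\langle A,B\rangle=n_3^{-1}\sum_k\operatorname{Re}\operatorname{tr}\big((\tilde A^{(k)})^H\tilde B^{(k)}\big)$.

**Definition 1** (t-product and t-SVD). The Fourier slices of $A*B$, of $A^\top$ and of the identity tensor $I$ are $\tilde A^{(k)}\tilde B^{(k)}$, $(\tilde A^{(k)})^H$ and identity matrices, respectively. The tubal rank $r$ of $A\ne0$ is the largest rank of its Fourier slices. A skinny t-SVD is a factorization $A=U*\Lambda*V^\top$ in which $U\in\mathbb R^{n_1\times r\times n_3}$ and $V\in\mathbb R^{n_2\times r\times n_3}$ satisfy $U^\top*U=V^\top*V=I$, and the Fourier slices of $\Lambda$ are diagonal and nonnegative.

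**Definition 2** (Tubal nuclear norm and spectral norm).
$$\|A\|_{\rm TNN}=\frac1{n_3}\sum_k\|\tilde A^{(k)}\|_*,\qquad \|A\|_{\rm sp}=\max_k\|\tilde A^{(k)}\|_{\rm sp}.\tag{2}$$

The usual matrix inequalities, applied to each slice, give
$$\langle A,B\rangle\le\|A\|_{\rm sp}\|B\|_{\rm TNN},\qquad \|B\|_F\le\sqrt{n_3}\,\|B\|_{\rm TNN}.\tag{3}$$

### 2.2. Related Works

Candès et al. [4] proved exact recovery for matrices. They reduce to random signs by elimination and derandomization, and then build a certificate in two parts. One part comes from Gross's golfing scheme [5] and the other from a Neumann series. Lu et al. [2] carried this construction over to tensors.

Zhou et al. [6] used the matrix certificate to obtain errors of order $\sqrt{n_1n_2}\,\delta$. The analysis in [1] follows theirs with a weighted norm. Wong and Lee [7] state matrix bounds of the same shape as those in [1]. Bai and Feng [8] measure the dense noise in the $l_1$-norm, as we do, but still use a certificate.

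Inequalities limiting the $l_1$-mass on the corrupted set are familiar from $l_1$-decoding [9]. The closest one to ours is due to Gong, Lai and Ma [10, Theorem 2]. Using generic chaining, they bound $\|\mathcal P_\Omega H\|_1/\|H\|_1$ for matrices $H$ in the tangent space at $L_0$. They allow a corruption rate of order $1/\log n$ and a rank of order $\sqrt{m/\mu}/\log n$, where $\mu$ is the incoherence parameter. Our Lemma A4 covers all $H$, a constant corruption rate and nearly linear rank.

Our probabilistic tools are classical. Lemma A3 is a tail version, for the absolute value, of the contraction principle of Ledoux and Talagrand [11, Theorem 4.12]. Elsener and van de Geer [12] use symmetrization and contraction to prove oracle inequalities for robust low-rank estimators. The sub-Gaussian treatment of sparse signs appears in [13, Lemma 4.8], and the passage from Bernoulli to uniform supports is as in [4]. We prove the versions that we use.

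Krahmer and Stöger [14] showed that adversarial noise can be amplified in matrix completion and blind deconvolution. Our counterexample shares their device of adding a multiple of $UV^\top$ to a badly conditioned direction.

## 3. Theoretical Guarantee for STPCP

### 3.1. The STPCP Model

The estimator of [1] is
$$(\hat L,\hat S)\in\operatorname*{argmin}_{L,S}\ \|L\|_{\rm TNN}+\lambda\|S\|_1\quad\text{s.t.}\quad\|M-L-S\|_F\le\delta.\tag{4}$$
We take $\lambda=1/\sqrt N$, the value fixed in the proof of [1, Theorem 1].

### 3.2. A Theorem for Stable Recovery

We keep the two assumptions of [1].

**Assumption 1** (Tensor incoherence). The tensor $L_0$ has tubal rank $r\ge1$ and a skinny t-SVD $U*\Lambda*V^\top$ such that, for all $i$ and $j$,
$$\|U(i,:,:)\|_F^2\le\frac{\mu r}{n_1n_3},\qquad\|V(j,:,:)\|_F^2\le\frac{\mu r}{n_2n_3},\qquad\|U*V^\top\|_\infty^2\le\frac{\mu r}{n_1n_2n_3}.\tag{5}$$

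Since $\|U\|_F^2=r$, summing the first inequality over $i$ shows that $\mu\ge n_3$.

**Assumption 2.** The support $\Omega$ of $S_0$ is a uniformly random set of $s$ positions.

Theorem 1 of [1] asserts the following. If $r\le c_rm/(\mu\log^2N)$ and $s\le c_sn_1n_2n_3$ for sufficiently small constants $c_r,c_s$, then with probability at least $1-c_1N^{-c_2}$,
$$\|\hat L-L_0\|_F\le\Big(\sqrt{1+1/n}+8(1+2\sqrt2)\sqrt{mn_3}\Big)\delta,\tag{6}$$
$$\|\hat S-S_0\|_F\le\Big(\sqrt{1+n}+8(1+2\sqrt2)\sqrt{n_1n_2n_3}\Big)\delta.\tag{7}$$

**Theorem 1** (Stable recovery). *There is an absolute constant $c_s>0$ with the following property. Let Assumptions 1 and 2 hold, with*
$$r\le\frac{m}{16\mu\log N},\qquad s\le c_sn_1n_2n_3.\tag{8}$$
*Then, with probability at least $1-4N^{-100}$ over $\Omega$, every solution of (4) satisfies*
$$\|\hat L-L_0\|_F\le4\sqrt{\mu r(n_1+n_2)}\;\delta,\qquad\|\hat S-S_0\|_F\le\Big(2+4\sqrt{\mu r(n_1+n_2)}\Big)\delta.\tag{9}$$
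*This holds simultaneously for all $S_0$ supported on $\Omega$, all $\delta\ge0$ and all $E_0$ with $\|E_0\|_F\le\delta$.*

**Remark 1.** Theorem 1 compares with [1] as follows.

(I). Condition (8) has one logarithm fewer, and the signs of $S_0$ may be chosen after $\Omega$ is known.

(II). By (8), $4\sqrt{\mu r(n_1+n_2)}\le\sqrt{2n_1n_2/\log N}$. Hence (9) implies (7), including its constants, and saves a factor of order at least $\sqrt{n_3\log N}$.

(III). The bound (9) implies (6) whenever $\mu r(n_1+n_2)\le58\,mn_3$.

(IV). For $\delta=0$ both components are recovered exactly. With $n_3=1$ this reproves the exact recovery theorem of [4].

### 3.3. A Counterexample to the Low-Rank Bound

Inequality (6) cannot be rescued by changing its constants or by decreasing $c_r$ and $c_s$.

**Theorem 2** (Failure of (6)). *Let $k$ be a sufficiently large integer, $n_1=n_2=n=2^{16k}$ and $n_3=1$. There are a matrix $L_0$ satisfying (5) with $\mu r=O(n/\log^3n)$, a number $\delta>0$ and a matrix $E_0$ with $\|E_0\|_F<\delta$ such that, for $S_0=0$, Problem (4) has a unique solution and*
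$$\|\hat L-L_0\|_F\ge n^{0.51}\delta.$$

**Remark 2.** The choice $S_0=0$ is inessential. Since $\|E_0\|_F<\delta$, a sufficiently small $S_0$ with any support can be subtracted from $E_0$ without changing $M$. The example also contradicts the low-rank bound in [7, Theorem 2] when all entries are observed.

**Remark 3.** The gap in [1] is at its inequality (A32). There the map $(A,B)\mapsto\frac12(A+B,A+B)$ is treated as a contraction for the norm $(\|A\|_F^2+\|B\|_F^2/n)^{1/2}$. On pairs $(0,B)$, it multiplies this norm by $\sqrt{n+1}/2$.

## 4. Conclusions

Stable recovery for STPCP follows from a single inequality about the random support, and that inequality needs only scalar probability. Golfing, Neumann series, matrix concentration inequalities and derandomization of signs are all unnecessary. The sharp worst-case factor multiplying $\delta$ remains undetermined. For $n\times n$ matrices, our results place it between $n^{0.51}$ (along a sequence of dimensions) and $O(n/\sqrt{\log n})$.

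## Appendix A. Proofs of Lemmas and Theorems

### Appendix A.1. The Proof of Theorem 1

#### Appendix A.1.1. Key Lemmas

Define two complementary orthogonal projections and a norm by
$$\mathcal P_{T^\perp}H=(I-U*U^\top)*H*(I-V*V^\top),\qquad\mathcal P_TH=H-\mathcal P_{T^\perp}H,$$
$$\|H\|_\diamond=\lambda\|H\|_1+\|\mathcal P_{T^\perp}H\|_{\rm TNN}.$$
Put $\nu=\mu r(n_1+n_2)/(mN)$. From (5), (8) and $\mu r\ge1$ we get
$$\|U*V^\top\|_\infty\le\frac\lambda4,\qquad\nu\le\frac1{8\log N},\qquad n\ge16\log N.\tag{A1}$$

We begin with two standard facts.

**Lemma A1.** *We have $\|\mathcal P_Te_{ijk}\|_F^2\le\nu$ for all $i,j,k$. Moreover, for every $H$,*
$$\|L_0+H\|_{\rm TNN}\ge\|L_0\|_{\rm TNN}+\langle U*V^\top,H\rangle+\|\mathcal P_{T^\perp}H\|_{\rm TNN}.$$

**Proof.** For $e=e_{ijk}$, the tensor $\mathcal P_Te$ is the orthogonal sum of $U*U^\top*e$ and $(I-U*U^\top)*e*V*V^\top$. These have norms at most $\|U(i,:,:)\|_F$ and $\|V(j,:,:)\|_F$, so (5) gives the first claim.

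For the second, work in one Fourier slice, and let $P\Sigma Q^H$ be a compact SVD of that slice of $\mathcal P_{T^\perp}H$. The matrix $\tilde U\tilde V^H+PQ^H$ has spectral norm one. Pairing it with $\tilde L_0+\tilde H$ gives
$$\|\tilde L_0+\tilde H\|_*\ge\|\tilde L_0\|_*+\operatorname{Re}\operatorname{tr}(\tilde V\tilde U^H\tilde H)+\operatorname{tr}\Sigma.$$
Now average over the slices. □

Set $K=2^{15}$, $\rho=e^{-K}/2$ and $c_s=\rho/4$; we do not optimize these constants. Let $\xi$ be a tensor with independent entries, equal to $1$ and to $-1$ with probability $\rho$ each, and to $0$ otherwise.

**Lemma A2.** *With probability at least $1-N^{-100}$, we have $\lambda\langle\xi,H\rangle\le\frac1{16}\|H\|_\diamond$ for all $H$.*

**Proof.** By (3),
$$\lambda\langle\xi,H\rangle=\lambda\langle\mathcal P_T\xi,H\rangle+\lambda\langle\xi,\mathcal P_{T^\perp}H\rangle\le\max\big\{\|\mathcal P_T\xi\|_\infty,\ \lambda\|\xi\|_{\rm sp}\big\}\,\|H\|_\diamond,$$
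so it suffices to bound the two terms in the maximum. Since $e^{-K}\le l!/K^l$ and $(2l)!\ge2^l(l!)^2$, each entry satisfies
$$\mathbb E\,e^{t\xi_{ijk}}=1+e^{-K}\sum_{l\ge1}\frac{t^{2l}}{(2l)!}\le e^{t^2/(2K)}.$$
Chernoff's bound therefore gives, for fixed $A$ and $t>0$,
$$\mathbb P\big(\langle\xi,A\rangle>t\big)\le\exp\big(-Kt^2/(2\|A\|_F^2)\big).\tag{A2}$$

First take $A=\pm\mathcal P_Te_{ijk}$. By Lemma A1, (A1) and a union bound,
$$\mathbb P\big(\|\mathcal P_T\xi\|_\infty>\tfrac1{16}\big)\le2N^2e^{-64/\nu}\le2N^{-510}.$$

Next take $\frac14$-nets of the unit spheres of $\mathbb C^{n_1}$ and $\mathbb C^{n_2}$. By the usual volume bound, each can be chosen with at most $9^{2n}$ points. Approximating the top singular vectors shows that $\|\xi\|_{\rm sp}\le2\max\operatorname{Re}(x^H\tilde\xi^{(k)}y)$, where the maximum is over $k$ and over net points $x,y$. Each term has the form $\langle\xi,A\rangle$ with $|A_{ijl}|\le|x_i||y_j|$, so $\|A\|_F^2\le n_3$. By (A2) with $t=\sqrt N/32$, and by (A1),
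$$\mathbb P\big(\lambda\|\xi\|_{\rm sp}>\tfrac1{16}\big)\le n_3\,9^{4n}e^{-16n}\le Ne^{-7n}\le N^{-111}.$$
The two probabilities sum to at most $N^{-100}$. □

**Lemma A3** (Contraction). *For every nonempty compact set $\mathcal H$ of tensors and every $t$,*
$$\mathbb P\Big(\max_{H\in\mathcal H}\langle\xi,|H|\rangle>t\Big)\le\mathbb P\Big(\max_{H\in\mathcal H}\langle\xi,H\rangle>t\Big).$$

**Proof.** We remove the absolute values one position $a$ at a time. Condition on $u=|\xi_a|$ and on all other entries of $\xi$, and let $f(H)$ be the current sum over the other positions. Then $\xi_a=\pm u$ with a fair sign.

If $f(H)+u|H_a|>t$ for some $H$, then $\max_H(f(H)\pm uH_a)>t$ for at least one sign. If $f(H)-u|H_a|>t$ for some $H$, then this holds for both signs. So replacing $|H_a|$ by $H_a$ does not decrease the conditional probability of exceeding $t$. □

**Lemma A4.** *With probability at least $1-4N^{-100}$,*
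$$\lambda\|\mathcal P_\Omega H\|_1\le\tfrac18\|H\|_\diamond\quad\text{for all }H.\tag{A3}$$

**Proof.** Call a set of positions *bad* if it violates (A3), and let $\Omega_\pm=\{a:\xi_a=\pm1\}$. Condition on a bad value of $\Omega_+$, and fix $H$ with $\|H\|_\diamond=1$ and $\lambda\|\mathcal P_{\Omega_+}H\|_1>\frac18$.

Each remaining position lies in $\Omega_-$ with probability $\rho/(1-\rho)\le\frac1{32}$, and $\lambda\|H\|_1\le1$. By Markov's inequality, $\lambda\|\mathcal P_{\Omega_-}H\|_1\le\frac1{16}$ with conditional probability at least $\frac12$. In that event $\lambda\langle\xi,|H|\rangle>\frac1{16}$. Lemmas A3 and A2 now give
$$\tfrac12\,\mathbb P(\Omega_+\text{ is bad})\le\mathbb P\Big(\max_{\|H\|_\diamond=1}\lambda\langle\xi,|H|\rangle>\tfrac1{16}\Big)\le N^{-100}.$$

The size of $\Omega_+$ is binomial with mean at least $4s$, so $|\Omega_+|\ge s$ with probability at least $\frac12$ by Chebyshev's inequality. Given this event, a uniformly chosen $s$-subset of $\Omega_+$ has the law of $\Omega$. Supersets of bad sets are bad, and hence $\mathbb P(\Omega\text{ is bad})\le2\,\mathbb P(\Omega_+\text{ is bad})\le4N^{-100}$. □

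#### Appendix A.1.2. Proof of Theorem 1

**Proof.** Assume (A3). Put $H=\hat L-L_0$ and $D=\hat L+\hat S-L_0-S_0$. Both $(\hat L,\hat S)$ and $(L_0,S_0)$ are feasible, so $\|D\|_F\le2\delta$ and $\lambda\|D\|_1\le2\sqrt m\,\delta$.

Lemma A1 with (A1), and the triangle inequality for $\hat S=S_0-H+D$, give
$$\|\hat L\|_{\rm TNN}-\|L_0\|_{\rm TNN}\ge\|\mathcal P_{T^\perp}H\|_{\rm TNN}-\tfrac\lambda4\|H\|_1,$$
$$\lambda\|\hat S\|_1-\lambda\|S_0\|_1\ge\lambda\|H\|_1-2\lambda\|\mathcal P_\Omega H\|_1-\lambda\|D\|_1.$$
By optimality, the left sides have sum at most zero. By (A3), the right sides have sum at least $\frac12\|H\|_\diamond-2\sqrt m\,\delta$. Hence $\|H\|_\diamond\le4\sqrt m\,\delta$.

Expanding $H$ in the standard basis and using Lemma A1 gives $\|\mathcal P_TH\|_F\le\sqrt\nu\,\|H\|_1$. Also $\nu N\ge\mu\ge n_3$. With (3), we conclude that
$$\|H\|_F\le\sqrt\nu\,\|H\|_1+\sqrt{n_3}\,\|\mathcal P_{T^\perp}H\|_{\rm TNN}\le\sqrt{\nu N}\,\|H\|_\diamond\le4\sqrt{\mu r(n_1+n_2)}\;\delta.$$
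Finally, $\|\hat S-S_0\|_F=\|D-H\|_F\le2\delta+\|H\|_F$. □

### Appendix A.2. Proof of Theorem 2

**Proof.** We construct the solution of (4) first and choose $L_0$ afterwards. The letters $U,V,D$ are defined anew. Put $q=2^k$ and $p=k^3$, and note that $\lambda=n^{-1/2}=2^{-8k}$. The symbols $O$ and $o$ refer to $k\to\infty$.

*Step 1: a $2\times2$ identity.* The matrices
$$B_0=\begin{pmatrix}1&2\\1&3\end{pmatrix},\qquad C_0=\begin{pmatrix}2&-4\\-1&3\end{pmatrix},\qquad X_0=\begin{pmatrix}6&0\\0&1\end{pmatrix}$$
satisfy
$$B_0^\top C_0=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad B_0X_0C_0^\top=\begin{pmatrix}4&0\\0&3\end{pmatrix}.$$
The example amplifies the gap between $\|X_0\|_F>6$ and $\|B_0X_0C_0^\top\|_F=5$. Take Kronecker powers
$$B=\sqrt{2\lambda p}\,B_0^{\otimes k},\qquad C=\sqrt{2\lambda p}\,C_0^{\otimes k},\qquad X=X_0^{\otimes k}.$$
Then $B$ is invertible, and $B^\top C$ has entries $\pm2\lambda p$ with a positive diagonal. Moreover,
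$$\|X\|_F>6^k,\qquad z:=\|BXC^\top\|_F=2\lambda p\,5^k,$$
$$\varepsilon:=\max\{\|B\|_{\rm sp},\|C\|_{\rm sp}\}\le\sqrt{2p}\,(3/8)^k=o(1/q).$$

*Step 2: incoherent subspaces.* Split the $n$ coordinates into two halves. Let the columns of $J\in\mathbb R^{n\times q}$ be the normalized indicators of $q$ disjoint $p$-subsets of the first half. Let $F,F'\in\mathbb R^{n\times q}$ vanish on the first half. On the second half, let $[F,F']$ consist of $2q$ distinct columns of an orthogonal Hadamard matrix of order $n/2$, whose entries are $\pm\sqrt2\lambda$. Then $[J,F,F']$ has orthonormal columns, and so do
$$U=[U_1,F'],\qquad V=[F',V_1],$$
where
$$U_1=(J-FB)(I+B^\top B)^{-1/2},\qquad V_1=(J-FC)(I+C^\top C)^{-1/2}.$$

Each row of $J$ has at most one nonzero entry, equal to $p^{-1/2}$. The rows of $F$ and $F'$ have norm at most $\lambda\sqrt{2q}\le p^{-1/2}$. The rows of $U_1-J$ and $V_1-J$ therefore have norm $O(\varepsilon p^{-1/2})$. Since $UV^\top=U_1F'^\top+F'V_1^\top$ and $\|JF'^\top\|_\infty=\lambda\sqrt{2/p}$, we obtain
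$$\max_i\|U(i,:)\|_2+\max_j\|V(j,:)\|_2=O(p^{-1/2}),\qquad\|UV^\top\|_\infty=O(\lambda p^{-1/2}).\tag{A4}$$

*Step 3: the solution.* Let
$$W=\tfrac12(JB^\top+F)(JC^\top+F)^\top,\qquad G=UV^\top+W.$$
Direct multiplication gives $U^\top W=0$ and $WV=0$. Also $\|W\|_{\rm sp}\le(1+\varepsilon^2)/2<1$. Thus $\|G\|_{\rm sp}=1$, $\|W\|_F\le\sqrt q$ and $\|G\|_F\le\sqrt{3q}$.

Call the upper left $\frac n2\times\frac n2$ block the *corner*. There $UV^\top$ vanishes and $G$ agrees with $\frac12JB^\top CJ^\top$. So the entries of $G$ in the corner lie in $\{0,\pm\lambda\}$, and they equal $\lambda$ on the support of the nonnegative matrix $JXJ^\top$. Outside the corner, the entries of $G$ are
$$O\big(\lambda p^{-1/2}+\lambda\varepsilon\sqrt q+\lambda^2q\big)=o(\lambda).$$

Let $\beta=z/\sqrt q$. For a parameter $t>0$, define
$$\hat L=tUV^\top,\qquad\hat S=JXJ^\top,\qquad M=\hat L+\hat S+2\beta G,\qquad\delta=2\beta\|G\|_F\le4z.$$
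The pair $(\hat L,\hat S)$ is feasible. It is optimal, because every feasible $(L,S)$ satisfies
$$\|L\|_*+\lambda\|S\|_1\ge\langle G,L+S\rangle\ge\langle G,M\rangle-\delta\|G\|_F=\|\hat L\|_*+\lambda\|\hat S\|_1.$$
Equality forces three things: $L+S=\hat L+\hat S$, the support of $S$ lies in the corner, and the columns of $L$ lie in the range of $U$. The columns of $L-\hat L$ then lie in the range of $U$ and vanish on the second half. The lower half of $U$ has full column rank because $B$ is invertible. So $L=\hat L$, and the solution is unique.

*Step 4: the true matrix.* Put $Z=FBXC^\top F^\top$ and $D=\beta UV^\top-Z$. Then
$$\hat S+D=\beta UV^\top+(J-FB)XJ^\top+FBX(J-FC)^\top=UY_1^\top+Y_2V^\top$$
for some $Y_1,Y_2\in\mathbb R^{n\times2q}$ independent of $t$. Define
$$L_0=t\,(U+Y_2/t)(V+Y_1/t)^\top=\hat L+\hat S+D+Y_2Y_1^\top/t,\qquad E_0=M-L_0.$$
We fix $k$ and check the three claims of the theorem for large $t$.

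(I). *Incoherence.* We have $L_0/t\to UV^\top$, so $L_0$ has rank exactly $r=2q$ for large $t$. On matrices of fixed rank, the projectors onto the column and row spaces and the polar factor are continuous. For $L_0$ they therefore tend to $UU^\top$, $VV^\top$ and $UV^\top$. By (A4), condition (5) holds with $\mu r=O(n/p)=O(n/\log^3n)$.

(II). *Noise level.* Since $F^\top F'=0$, we have $\langle UV^\top,Z\rangle=0$. Hence $\|D\|_F^2=3z^2$ and $\langle G,D\rangle=2q\beta-\langle W,Z\rangle\ge\sqrt q\,z$. It follows that
$$\lim_{t\to\infty}\|E_0\|_F^2=\|2\beta G-D\|_F^2\le\delta^2-4z^2+3z^2<\delta^2.$$

(III). *Error.* We have $L_0-\hat L\to\hat S+D$. The matrix $D$ vanishes in the corner, while $\hat S$ is supported there and has norm $\|X\|_F>6^k$. Since $\delta\le4z=8k^35^k/\sqrt n$, for large $t$ we get
$$\|\hat L-L_0\|_F\ge6^k\ge\frac{(6/5)^k}{8k^3}\sqrt n\;\delta.$$
Finally, $n^{0.01}=2^{0.16k}$ and $2^{0.16}<6/5$, so the right side exceeds $n^{0.51}\delta$ when $k$ is large. □

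## References

1. Fang, W.; Wei, D.; Zhang, R. Stable tensor principal component pursuit: Error bounds and efficient algorithms. *Sensors* **2019**, *19*, 5335.
2. Lu, C.; Feng, J.; Chen, Y.; Liu, W.; Lin, Z.; Yan, S. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE Trans. Pattern Anal. Mach. Intell.* **2020**, *42*, 925–938.
3. Kilmer, M.E.; Braman, K.; Hao, N.; Hoover, R.C. Third-order tensors as operators on matrices: A theoretical and computational framework with applications in imaging. *SIAM J. Matrix Anal. Appl.* **2013**, *34*, 148–172.
4. Candès, E.J.; Li, X.; Ma, Y.; Wright, J. Robust principal component analysis? *J. ACM* **2011**, *58*, 11.
5. Gross, D. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* **2011**, *57*, 1548–1566.
6. Zhou, Z.; Li, X.; Wright, J.; Candès, E.; Ma, Y. Stable principal component pursuit. In Proceedings of the IEEE International Symposium on Information Theory, Austin, TX, USA, 2010; pp. 1518–1522.
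7. Wong, R.K.W.; Lee, T.C.M. Matrix completion with noisy entries and outliers. *arXiv* **2017**, arXiv:1503.00214.
8. Bai, J.; Feng, J. Robust principal component analysis with non-sparse errors. *arXiv* **2019**, arXiv:1902.08735.
9. Candès, E.J.; Tao, T. Decoding by linear programming. *IEEE Trans. Inf. Theory* **2005**, *51*, 4203–4215.
10. Gong, P.; Lai, L.; Ma, J. Certifying optimality in nonconvex robust PCA. *arXiv* **2026**, arXiv:2601.21333.
11. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, Germany, 1991.
12. Elsener, A.; van de Geer, S. Robust low-rank matrix estimation. *arXiv* **2016**, arXiv:1603.09071.
13. Wright, J.; Ganesh, A.; Rao, S.; Ma, Y. Robust principal component analysis: Exact recovery of corrupted low-rank matrices. *arXiv* **2009**, arXiv:0905.0233.
14. Krahmer, F.; Stöger, D. On the convex geometry of blind deconvolution and matrix completion. *arXiv* **2019**, arXiv:1902.11156.
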